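# A Short Analysis of the TLC Algorithm for Reordering Buffer Management

Claude

*Autonomous unpublished manuscript*

## Abstract

Avigdor-Elgrabli and Rabani (SODA 2010) proved that their deterministic on-line algorithm TLC is $O\left(\frac{\log k}{\log\log k}\right)$-competitive for reordering buffer management with non-uniform costs, where $k$ is the buffer size. We give a short, self-contained proof of this theorem, for the same algorithm and arbitrary color costs. In place of linear programming and dual fitting, it uses two counting lemmas that compare the number of items of each color in the on-line buffer and in the optimal buffer.

## 1 Introduction

**Problem statement and motivation.** In reordering buffer management [10], a sequence of $N$ colored items passes through a buffer with room for $k$ of them. The buffer starts with the first $k$ items. In each step one buffered item is output, and the next input item, if there is one, takes its place. Every color $c$ has a cost $w(c)\ge 0$, paid once for each maximal run of color $c$ in the output. The costs are *uniform* if they are all equal. The model describes a server, such as a paint shop or a rendering engine, that can postpone a few jobs in order to save on setups.

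An on-line algorithm must choose each output item without seeing the items that have not yet arrived. It is *$\rho$-competitive* if on every input it pays at most $\rho$ times the off-line optimum for the same buffer size.

**Our contribution.** We give a new proof of the theorem of Avigdor-Elgrabli and Rabani [4] that their algorithm *threshold or lowest cost* (TLC) is $O(\log k/\log\log k)$-competitive. Explicitly, we bound the competitive ratio by $12(\alpha+\log_\alpha k)+13$ for every $\alpha>1$.

The original proof models the optimum by an integer program and passes to the dual of its relaxation. It eliminates one family of dual variables using the Farkas Lemma and a decomposition into monochromatic sequences. It then verifies the remaining constraints by splitting each such sequence into three parts and estimating them separately. We need none of these steps, and we use no structural property of optimal solutions.

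Our proof rests on one definition. If TLC holds $n$ items of some color and the optimum holds $m$, we give that color the interval $(m-n,m]$. Both endpoints can only move down while the optimum outputs this color, and only up while it does not. The endpoints meet whenever TLC runs out of the color. So the interval cannot contain the same point before and after such a moment, unless the optimum switches to or from the color in between. This shows that any one point accounts for only a constant times the optimal cost (Lemma 4.1). A count within a single step then shows that it suffices to watch the points $0,1,\alpha,\alpha^2,\dots$ up to $k$, giving the point $0$ weight $\alpha$ (Lemma 4.2).

**Previous work.** The problem is due to Räcke, Sohler, and Westermann [10], who obtained the ratio $O(\log^2k)$ for uniform costs. Englert and Westermann [9] obtained $O(\log k)$ for non-uniform costs by way of an optimum with a buffer of size $k/4$. Aboud [1] showed that this detour can lose a logarithmic factor. The bound of [4] was the first sublogarithmic one.

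For uniform costs, Adamaszek, Czumaj, Englert, and Räcke [2] later gave a deterministic $O(\sqrt{\log k})$-competitive algorithm. They also proved lower bounds of $\Omega(\sqrt{\log k/\log\log k})$ for deterministic algorithms and $\Omega(\log\log k)$ for randomized ones. The latter was matched in [6], and a randomized algorithm for non-uniform costs appears in [3]. These upper bounds all rely on linear programming duality. Where they extend to non-uniform costs, they depend on the ratio of the largest to the smallest cost, so they do not imply the theorem proved here. Off-line, the uniform problem is NP-hard [7] and has a constant factor approximation [5].

Several of our ingredients are borrowed. The algorithm and the two elementary facts in Section 3 come from [4]. We reprove the facts, adding a term to the second for the final steps, in which the buffer is not full. The trade-off between $\alpha$ and $\log_\alpha k$ also appears in [4], where it arises from geometrically growing counters. Comparing the contents of the on-line and off-line buffers is a theme of the earlier combinatorial analyses [8, 9, 10]. The algorithm's lead in a single color, our $d_j(c)$, has a counterpart in the dual feasibility proof of [6, Claim 4.7]. As far as we know, the argument by intervals and fixed levels in Section 4 is new.

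## 2 Preliminaries

We number the output steps $1,\dots,N$. At the start of step $j$, the first $\min\{j+k-1,N\}$ items have arrived and $j-1$ have left. In particular, all solutions hold the same number of items at that moment.

Fix an input and an optimal solution OPT. Sums over $c$ range over the colors present in the input. Let $r(c)\ge1$ be the number of maximal runs of color $c$ in the output of OPT, so that its cost is
$$C_{\mathrm{OPT}}=\sum_c r(c)\,w(c).$$
We write $C_{\mathrm{TLC}}$ for the cost of TLC. Let $n_j(c)$ and $m_j(c)$ be the numbers of items of color $c$ held at the start of step $j$ by TLC and by OPT, respectively.

## 3 The TLC Algorithm

Each item has a counter, which is $0$ when the item arrives. If the buffer contains an item of the color output in the previous step, TLC outputs the oldest such item. Otherwise, it selects a new color from its buffer as follows, and outputs the oldest item of that color.

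- *Free change.* If the counters of the buffered items of some color $c$ sum to at least $w(c)$, it selects any such color.
- *Paid change.* Otherwise, it selects a buffered color $c$ of least cost, and adds $w(c)/k$ to the counters of all buffered items.

Let $\epsilon_j$ be the amount added to each counter in step $j$, so $\epsilon_j=0$ unless step $j$ has a paid change. We say that color $c$ is *charged* $\epsilon_jn_j(c)$ in step $j$. The total charge is
$$\Phi=\sum_j\epsilon_j\sum_c n_j(c).$$

A *phase* of color $c$ is a maximal interval of steps $j$ with $n_j(c)>0$. During a phase, TLC outputs other colors for zero or more steps, then changes to $c$, and then outputs $c$ until the phase ends. Hence each phase of $c$ contains exactly one change to $c$. Moreover, at any color change during the phase, the counter sum that TLC compares with $w(c)$ equals the charge to $c$ in the earlier steps of the phase.

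**FACT 3.1.** *A color $c$ is charged at most $2w(c)$ in each of its phases.*

*Proof.* Let $j$ be the last step of the phase with a paid change. (If there is none, the charge is $0$.) The charge before step $j$ is less than $w(c)$, since otherwise the change would be free. As $c$ is in the buffer and a cheapest color is selected, $\epsilon_j\le w(c)/k$. So step $j$ adds $\epsilon_jn_j(c)\le w(c)$. ∎

**FACT 3.2.** $C_{\mathrm{TLC}}\le 2\Phi+C_{\mathrm{OPT}}$.

*Proof.* A free change to $c$ costs at most the charge to $c$ in the phase containing it, so free changes cost at most $\Phi$ in total. A paid change in a step $j$ with a full buffer costs $k\epsilon_j=\epsilon_j\sum_cn_j(c)$, so these changes also cost at most $\Phi$ in total. If the buffer is not full, the whole input has arrived, and a color selected then is never selected again. These last changes cost at most $\sum_cw(c)\le C_{\mathrm{OPT}}$. ∎

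## 4 Competitive Analysis

It remains to bound $\Phi$. Put
$$d_j(c)=m_j(c)-n_j(c).$$
Both solutions receive the same items, so $d_j(c)$ is the number of items of color $c$ that TLC outputs before step $j$, minus the number that OPT outputs before step $j$. For a real number $x$, we say that color $c$ *covers level $x$* in step $j$ if
$$d_j(c)<x\le m_j(c).$$
This requires $n_j(c)>0$, so it happens only during phases of $c$. Let $S_j(x)$ be the sum of $n_j(c)$ over the colors $c$ that cover $x$ in step $j$.

The first lemma bounds the charge incurred at a single level.

**LEMMA 4.1.** *For every level $x$,*
$$\sum_j\epsilon_jS_j(x)\le 6\,C_{\mathrm{OPT}}.$$

*Proof.* Fix a color $c$ and omit it from the notation. In a step in which OPT does not output $c$, neither $m$ nor $d$ decreases. In a step in which OPT outputs $c$, neither increases, because at most one item arrives and TLC outputs only one item.

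Suppose that $c$ covers $x$ in steps $j<j'$ that belong to different phases. Some step $s$ with $j<s<j'$ has $n_s=0$, that is, $d_s=m_s$. If OPT outputs $c$ in none of the steps $j,\dots,j'-1$, then
$$x\le m_j\le m_s=d_s\le d_{j'}<x.$$
If it outputs $c$ in all of them, then
$$x\le m_{j'}\le m_s=d_s\le d_j<x.$$
Both are impossible. So OPT switches to or from $c$ between two consecutive steps in $[j,j'-1]$.

Now pick one covering step from each phase in which $c$ ever covers $x$, and apply this to successive picks. The resulting intervals are disjoint, and OPT switches to or from $c$ at most $2r(c)$ times. Hence there are at most $2r(c)+1\le3r(c)$ such phases. By Fact 3.1, color $c$ contributes at most $6r(c)w(c)$ to $\sum_j\epsilon_jS_j(x)$. Summing over the colors proves the lemma. ∎

The second lemma shows that a few levels account for the whole buffer. Fix $\alpha>1$, and let $X=\{1,\alpha,\alpha^2,\dots\}\cap[1,k]$.

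**LEMMA 4.2.** *For every step $j$,*
$$\sum_cn_j(c)\le\alpha\,S_j(0)+\sum_{x\in X}S_j(x).$$

*Proof.* We omit the index $j$. The two buffers hold equally many items, so $\sum_cd(c)=0$. Since $m(c)\ge0$, a color with $d(c)<0$ covers level $0$ and satisfies $-d(c)\le n(c)$. Therefore
$$\sum_{c:\,d(c)>0}d(c)=\sum_{c:\,d(c)<0}\bigl(-d(c)\bigr)\le S(0).\tag{1}$$

The colors that cover a level in $\{0\}\cup X$ contribute at most $S(0)+\sum_{x\in X}S(x)$ to $\sum_cn(c)$. Let $c$ be any other color with $n(c)>0$. The integer $d(c)$ is at least $1$, because $c$ would cover $0$ if $d(c)<0$, and would cover $1$ if $d(c)=0$. So one of $\alpha,\alpha^2,\dots$ lies in $(d(c),\alpha d(c)]$. This power exceeds $m(c)$: otherwise $c$ would cover it, and it would belong to $X$ as $m(c)\le k$. Thus $m(c)<\alpha d(c)$, that is,
$$n(c)<(\alpha-1)\,d(c).$$
By (1), these other colors contribute at most $(\alpha-1)S(0)$ in total. ∎

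**THEOREM 4.1.** *For every buffer size $k$, all color costs, every input, and every $\alpha>1$,*
$$C_{\mathrm{TLC}}\le\bigl(12(\alpha+\log_\alpha k)+13\bigr)\,C_{\mathrm{OPT}}.$$
*In particular, TLC is $O\left(\frac{\log k}{\log\log k}\right)$-competitive.*

*Proof.* Multiply the inequality of Lemma 4.2 by $\epsilon_j$, sum over $j$, and apply Lemma 4.1 to each level. As $|X|\le1+\log_\alpha k$, this gives
$$\Phi\le6\,(\alpha+1+\log_\alpha k)\,C_{\mathrm{OPT}}.$$
Fact 3.2 now yields the stated inequality. For $k\ge4$, take $\alpha=\sqrt{\log k}$, with logarithms to base $2$. Then
$$\alpha+\log_\alpha k=\sqrt{\log k}+\frac{2\log k}{\log\log k}=O\left(\frac{\log k}{\log\log k}\right).\qquad∎$$
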